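# The Approximability of Pivot Movement in Constraint-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tung, Han, Lakshmanan and Ng refine a constrained clustering by moving pivot objects, one at a time, to their nearest representatives. They showed that finding the best schedule of moves is NP-hard, even to within a constant factor. In this paper, we locate the approximation threshold of this problem. For $n$ objects, we give a deterministic polynomial-time algorithm with ratio $O(n/\log n)$. We then show that, for every $\varepsilon>0$, no such algorithm has ratio $n^{1-\varepsilon}$ unless P = NP, and none has ratio $O(n/\log^{1+\varepsilon}n)$ unless the Satisfiability Hypothesis fails. The lower bounds hold for points on a line, with means or medians as representatives. For choosing the best single deadlock cycle among $k$ clusters, we obtain ratio $O(k\log\log k/\log k)$ and the corresponding lower bounds. This second algorithm approximates the maximum-weight cycle in any digraph with nonnegative weights.

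## 1 Introduction

In many clustering tasks, every cluster must contain at least $c$ objects from a designated set of *pivots*. Tung, Han, Lakshmanan and Ng [THLN01] call this an *existential constraint*. Their algorithm starts from a valid clustering of $n$ objects into $k$ nonempty clusters, freezes the representatives, and lowers the total dispersion by moving pivots.

A pivot is *unstable* if another representative is closer to it than its own. Its *gain* is the distance saved by moving it to the nearest representative, with ties broken in a fixed way. The *surplus* $sur(v)$ of a cluster $v$ is its number of pivots minus $c$. The central problem of [THLN01] is the following.

**Pivot Movement (PM):** A *schedule* is a sequence of distinct unstable pivots such that, when they are moved in turn to their nearest representatives, the constraint holds after every move. Find a schedule of maximum total gain.

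Clusters without surplus can block one another. A *deadlock cycle* is a cyclic sequence of distinct such clusters, each holding an unstable pivot destined for the next. If $\nu$ is the smallest number of pivots waiting on a link of the cycle, the cycle is resolved by moving the $\nu$ best pivots along every link. We formalize the choice of a cycle as follows.

**Deadlock Cycle (DC):** Find a deadlock cycle whose resolution has maximum total gain.

Theorem 4 of [THLN01] states that the decision version of PM is NP-complete. The authors add that constant-factor approximation is also hard, and they turn to heuristics. This leaves open what an efficient algorithm can guarantee. We prove the following.

1. For every integer $q\ge1$, PM can be approximated within $1+13n/q$ in time $2^q\,\mathrm{poly}$. This gives ratio $O(n/\log n)$ in polynomial time (Theorem 1).
2. For every integer $q\ge2$, DC can be approximated within $2+7k/q$ in time $q^{O(q)}\,\mathrm{poly}$. In the same time, PM can be approximated within $2+21\ell/q$ if an optimal schedule has $\ell$ moves (Theorem 2 and Corollary 2).
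3. Neither problem has a polynomial-time $n^{1-\varepsilon}$-approximation unless P = NP. Under the hypothesis below, neither has a polynomial-time $O(n/\log^{1+\varepsilon}n)$-approximation. This holds on a line, with $c=5$ and $k=\Theta(n)$ (Theorem 3).

All algorithms are deterministic, logarithms are binary, and "poly" denotes a polynomial in the input length. Gains are given as rational numbers.

**The Satisfiability Hypothesis (SH)** [SH90, MIT26]: There is no $\delta>0$ for which 3-SAT with $\mu$ clauses can be solved in time $2^{O(\mu^{1-\delta})}$.

SH is weaker than the Exponential Time Hypothesis, and it is consistent with the recently reported refutations of the latter [MIT26].

Section 2 restates PM in terms of closed trails, and Section 3 reviews related work. Sections 4 and 5 present the two algorithms. Section 6 proves the lower bounds. Section 7 discusses their scope, and Section 8 concludes.

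## 2 Schedules and Closed Trails

Paths and cycles repeat no node, and trails repeat no arc. Digraphs have no loops.

**Definition 1 (Movement Graphs).** The multigraph $G$ has a node for each cluster and an arc for each unstable pivot. The arc leads from the pivot's cluster to its destination, and its weight $w$ is the gain. To form $G^+$, add a node $\sigma$. For each cluster $v$, add $sur(v)$ arcs from $\sigma$ to $v$ and $n$ arcs from $v$ to $\sigma$, all of weight zero. Then delete the nodes that are not reachable from $\sigma$. □

**Lemma 1.** (a) A schedule with $\ell\ge1$ moves extends to a closed trail of $G^+$ with at most $3\ell$ arcs, whose weight is the gain of the schedule. (b) From any closed trail $F$ of $G^+$, a schedule of gain at least $w(F)$ can be computed in polynomial time.

**Proof:** Put $sur(v)$ tokens on each cluster $v$. A sequence of distinct arcs of $G$ is a schedule exactly when each arc in turn can carry a token from its tail to its head.

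(a) At most $\ell\le n$ tokens move, and they trace arc-disjoint trails. Give each trail its own arc from $\sigma$ and its own arc to $\sigma$, and concatenate the results.

(b) If $F$ contains $\sigma$, deleting $\sigma$ breaks it into trails of $G$, of which at most $sur(v)$ start at $v$. Send one token along each. Otherwise take a shortest path from $\sigma$ to the node set of $F$. It shares no arc with $F$, and its second node holds a token. Send this token along the rest of the path and then around $F$. □

Hence it is enough to approximate the heaviest closed trail of $G^+$, whether or not it passes through $\sigma$. We assume from now on that some move is possible.

## 3 Related Work

The inapproximability statement of [THLN01] rests on the hardness of longest paths [KMR97]. Björklund, Husfeldt and Khanna [BHK04] later proved that longest paths and cycles in $N$-node digraphs are NP-hard to approximate within $N^{1-\varepsilon}$. Under stronger assumptions, they also showed that in Hamiltonian digraphs one cannot efficiently find paths much longer than $\log^2N$, or cycles much longer than $\log N$. Their method links many copies of a two-disjoint-paths instance [FHW80], and Section 6.1 is an adaptation of it. For cycles in abstract digraphs, lower bounds of our order are thus due to them. Section 6 shows that the cycle threshold also governs schedules, and that it arises from actual clusterings of points on a line.

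The known algorithms for these graph problems mostly concern unit weights. Long directed cycles were studied by Gabow and Nie [GN08], and the parameterized algorithm of [FLPS16] yields ratio $O(N/\log N)$. Matsakis and Veselý [MV26] recently obtained $O(N\log\log N/\log^2N)$ for the longest directed path, even from a given start. Theorem 3 shows that, under SH, this guarantee has no analogue for PM.

Color-coding [AYZ95] does handle weights, and it finds a heaviest path of logarithmic length. However, such a path may block every route by which a token could reach its start, or by which it could be closed into a cycle. Rerouting arguments that preserve length need not preserve weight. Both of our algorithms address this obstacle. We know of no earlier $o(n)$ ratio for PM, and of no earlier $o(N)$ ratio for maximum-weight cycles in general digraphs.

Several of our tools are borrowed. Guessing a spanning structure and completing it by a flow is the standard route to exact algorithms for many-visits TSP and connected flow [CP84, BKMV18, MNSS21]. Section 4 guesses only a fragment of such a structure. Section 5 uses layer shifting [Bak94] and color-coding in its separation form [CCC06]. It also cuts an optimal solution where shortest paths meet it, as is done in [BHK04, MV26]. Trade-offs between time and ratio for other highly inapproximable problems appear in [BLP18].

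## 4 Approximating Pivot Movement

A set of arcs is *balanced* if every node has equal in-degree and out-degree in it. A heaviest balanced set can be found by a minimum-cost circulation, but it may be disconnected. We therefore force a small connected set of arcs into the circulation, and we count only the weight entering the nodes of that set. All counted weight then lies in one component. The remaining task is to list few enough candidates for the connected set.

### 4.1 Encoding Connected Fragments

Let $m$ be the number of unordered pairs of clusters joined by an arc of $G$. Let $\Gamma$ be the simple undirected graph underlying $G^+$. It has at most $k+1$ nodes and at most $m+k$ edges. Fix a cyclic order on the neighbors of each node. Whenever $G^+$ has arcs from $u$ to $v$, fix a heaviest one and call it $e(u,v)$.

**Definition 2 (Steps).** A *step* is a triple $(u,v,e)$, where $uv$ is an edge of $\Gamma$ and $e$ is $e(u,v)$ or $e(v,u)$. Suppose it is followed by a step $(v,v',e')$. The *gap* of the second step is the number $g\in\{1,\dots,\deg_\Gamma(v)\}$ such that $v'$ comes $g$ places after $u$ in the cyclic order at $v$. The *code* of the second step consists of $\lfloor\log g\rfloor$ zeros, the binary expansion of $g$, and one bit for the direction of $e'$. □

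This is Elias's code [Eli75] with one extra bit. It is prefix-free and has length at most $2\log g+2$. A sequence of consecutive steps is thus determined by its first step and the concatenated codes of the others.

### 4.2 Completing a Fragment

Given $q$, the algorithm tries every first step together with every string of at most $q$ bits, including the empty string. Whenever the pair decodes to a sequence of steps, it does the following.

1. Let $K$ be the set of arcs named by the steps, and let $U$ be the set of their endpoints.
2. Among the balanced arc sets $F'\supseteq K$ of $G^+$, find one maximizing $w_U(F')$, the total weight of its arcs with head in $U$. If none exists, skip this pair.
3. Take an Euler tour of the weak component of $F'$ containing $K$, and convert it to a schedule by Lemma 1(b).

The best schedule found is returned.

**Theorem 1.** For every integer $q\ge1$, the algorithm runs in time $2^q\,\mathrm{poly}$ and approximates PM within
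$$1+\frac{8k\log(2+m/k)}{q}\;\le\;1+\frac{13n}{q}.$$

**Proof:** At most $4(m+k)2^{q+1}$ pairs are tried. Step 2 is an integral minimum-cost circulation problem, with unit capacities and with lower bound 1 on the arcs of $K$. This proves the time bound. Since $K$ is weakly connected and spans $U$, the component in Step 3 contains every arc counted by $w_U(F')$. The resulting schedule therefore has gain at least $w_U(F')$.

Let $F$ be a heaviest closed trail of $G^+$. By Lemma 1(a), $w(F)$ is at least the optimal gain. By exchanging parallel arcs, we may assume that $F$ contains $e(u,v)$ whenever it contains any arc from $u$ to $v$. Let $T$ be a spanning tree of the simple undirected graph underlying $F$.

Walk around $T$, always leaving a node by the next tree edge, in cyclic order, after the edge of arrival. This closed walk traverses every edge of $T$ once in each direction, so its length is $L\le2k$. Turn it into a sequence of steps by naming, for each traversal of an edge $uv$, one of $e(u,v)$ and $e(v,u)$ that lies in $F$.

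Read this sequence cyclically. The gaps of the steps leaving a node $v$ of $T$ add up to $\deg_\Gamma(v)$, so all the gaps add up to at most $2(m+k)$. By concavity of the logarithm, and because $x\log(1+a/x)$ increases with $x$ for $a>0$, the total code length $B$ satisfies
$$B\le 2L+2L\log\Big(1+\frac{2(m+k)}{L}\Big)\le 4k+4k\log\Big(2+\frac mk\Big)\le 8k\log\Big(2+\frac mk\Big).$$

Cut the sequence greedily into fragments. Each fragment consists of a first step and the longest run of subsequent steps whose codes total at most $q$ bits. For every fragment but the last, this run together with the first step of the next fragment takes more than $q$ bits. These groups of steps are disjoint, so there are at most $1+B/q$ fragments.

The node sets of the fragments cover all nodes of $F$. Hence some fragment has
$$w_U(F)\ge \frac{w(F)}{1+B/q}.$$
The algorithm tries this fragment, and $F$ is feasible in Step 2. This proves the first bound on the ratio. The second follows from $k,m\le n$, since $k\log(2+n/k)\le n\log3$ and $8\log 3<13$. □

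**Corollary 1.** PM has a polynomial-time $O(n/\log n)$-approximation. When $m=O(k)$, the ratio is $O(1+k/\log n)$. For fixed $0<\alpha<1$, ratio $n^\alpha$ is attainable in time $2^{O(n^{1-\alpha})}\,\mathrm{poly}$.

**Proof:** Take $q=\lceil\log n\rceil$ for the first two claims. For the third, take $q=\lceil26n^{1-\alpha}\rceil$, and use exhaustive search if $n^\alpha<2$. □

## 5 Approximating the Best Deadlock Cycle

In a dense graph, naming one step can cost $\Theta(\log k)$ bits. For cycles we can avoid this cost, and we do so in an arbitrary digraph $H$ with $N$ nodes and nonnegative arc weights. Fix an integer $q\ge2$.

We look for a short heavy path, together with a return path that avoids it. The return path may have to be very long, so color-coding cannot separate the two directly. We will confine the heavy path to a known region in which some return path has only $O(q^2)$ nodes.

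### 5.1 Confining a Heavy Path

**Definition 3 (Cells).** Let $s$ be a node and let $\lambda,\lambda'\in\{0,\dots,q-1\}$. Label each node $v$ in the strong component of $s$ by
$$\Big(\Big\lfloor\frac{dist(s,v)+\lambda}{q}\Big\rfloor,\ \Big\lfloor\frac{dist(v,s)+\lambda'}{q}\Big\rfloor\Big),$$
where $dist$ counts arcs. A *cell* is a maximal set of nodes with the same label. □

A shortest path from $s$, or to $s$, has at most $q$ nodes in any one cell.

**Lemma 2.** Let $C$ be a cycle with $\ell$ arcs and let $s$ be a node of $C$. There are shifts $\lambda,\lambda'$, a cell $Z$, and a subpath $P$ of $C$ from a node $x$ to a node $y\ne x$, such that:

(i) $w(P)\ge w(C)/(2+7\ell/q)$;

(ii) the set $I$ of interior nodes of $P$ satisfies $I\subseteq Z$ and $|I|<q$;

(iii) some path from $y$ to $x$ avoids $I$ and has at most $3q^2$ nodes in $Z$.

**Proof:** We choose three sets of nodes at which to cut $C$.

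*Cell boundaries.* Along an arc, $dist(s,\cdot)$ rises by at most one. So the first coordinate of the label rises by at most one, and it rises for at most one value of $\lambda$. Choose $\lambda$ so that it rises on at most $\ell/q$ arcs of $C$. As $C$ is closed, it then falls on at most $\ell/q$ arcs. Choose $\lambda'$ by the same argument with all arcs reversed. At most $4\ell/q$ arcs of $C$ now join different cells. Let $X_1$ be the set of their tails.

*Hubs.* For each cell $Z$, list its nodes on $C$ in cyclic order. Call those in positions $q^2,2q^2,\dots$ the *hubs* of $Z$. There are at most $\ell/q^2$ hubs over all cells. If $Z$ has no hub, then $C$ has fewer than $q^2$ nodes in $Z$. Otherwise, the stretch of $C$ from one hub of $Z$ to the next has at most $2q^2$ nodes in $Z$, including its ends. When $Z$ has a single hub, this stretch is all of $C$.

For each hub $z$ of each cell $Z$, fix a shortest path from $s$ to $z$ and one from $z$ to $s$. Put into $X_2$ those nodes of the two paths that lie both in $Z$ and on $C$. Then $X_2$ contains all hubs, and $|X_2|\le 2q\cdot\ell/q^2=2\ell/q$.

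*Length.* Let $X_3$ consist of $\max(2,\lceil\ell/q\rceil)$ nodes that cut $C$ into paths of at most $q$ arcs.

The set $X=X_1\cup X_2\cup X_3$ cuts $C$ into at most $2+7\ell/q$ paths. Let $P$ be the heaviest, so that (i) holds. Its interior $I$ avoids $X_3$, so $|I|<q$. It also avoids $X_1$, so it lies in one cell $Z$. If $I$ is empty, take any cell. This gives (ii).

Let $Q$ be the rest of $C$, a path from $y$ to $x$. If $Z$ has no hub, then $Q$ satisfies (iii). Otherwise all hubs of $Z$ lie on $Q$. Let $z$ be the first of them and $z'$ the last. Follow $Q$ from $y$ to $z$, take the fixed shortest paths from $z$ to $s$ and from $s$ to $z'$, and follow $Q$ from $z'$ to $x$.

The two portions of $Q$ avoid $I$. They lie in the stretch from $z'$ to the next hub $z$, so together they have at most $2q^2$ nodes in $Z$. The two shortest paths have at most $2q\le q^2$ nodes in $Z$. They avoid $I$, because any node they shared with $I$ would belong to $X_2$. The walk therefore contains a path satisfying (iii). □

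### 5.2 Finding the Path

The hubs depend on the unknown cycle, but the algorithm needs only the cells.

**Theorem 2.** Given a digraph $H$ that has nonnegative arc weights and at least one cycle, and an integer $q\ge2$, one can find in time $q^{O(q)}\,\mathrm{poly}$ a cycle whose weight is at least
$$\max_C\ \frac{w(C)}{2+7|C|/q}.$$
Here $C$ ranges over all cycles, and $|C|$ is the number of arcs of $C$. In particular, the maximum-weight cycle has a polynomial-time $O(N\log\log N/\log N)$-approximation.

**Proof:** Number the nodes $1,\dots,N$, and choose a prime $\pi$ with $N<\pi\le2N$. For $1\le\theta<\pi$, define the coloring
$$\chi_\theta(v)=(\theta v\bmod\pi)\bmod 16q^4 .$$
For every set of at most $4q^2$ nodes, some $\chi_\theta$ is injective on that set [FKS84]. Indeed, a given pair collides for at most $2(\pi-1)/(16q^4)$ values of $\theta$, and there are fewer than $8q^4$ pairs.

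Enumerate all choices of the following:

- a node $s$, shifts $\lambda,\lambda'$, and a cell $Z$;
- a multiplier $\theta$, and a sequence of distinct colors $\gamma_1,\dots,\gamma_j$ with $0\le j<q$;
- two distinct nodes $x,y$.

There are $q^{O(q)}N^{O(1)}$ choices. For each, put $A_i=\{v\in Z:\chi_\theta(v)=\gamma_i\}$ and $A=A_1\cup\dots\cup A_j$. If $x,y\notin A$, search for a path from $y$ to $x$ in $H-A$. Also compute, by dynamic programming over $i$, a heaviest path $x,u_1,\dots,u_j,y$ with $u_i\in A_i$. If both paths exist, they form a cycle, because the sets $A_i$ are disjoint from one another and from the return path. Output the heaviest cycle obtained.

Now fix a cycle $C$ and a node $s$ on it, and apply Lemma 2. The set $I$ and the nodes of the return path in $Z$ number at most $4q^2$ in total. Choose $\theta$ so that they all receive different colors, and let $\gamma_1,\dots,\gamma_j$ be the colors of $I$ in order. Then the return path, including $x$ and $y$, avoids $A$, and $P$ is a candidate in the dynamic program. The output thus has weight at least $w(P)$.

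The last claim follows with $q=\Theta(\log N/\log\log N)$. □

**Corollary 2.** For every integer $q\ge2$, the following ratios are attainable in time $q^{O(q)}\,\mathrm{poly}$:

(a) $2+7k/q$ for DC;

(b) $2+21\ell/q$ for PM, where $\ell$ is the number of moves in an optimal schedule.

In polynomial time, these become $O(1+k\log\log n/\log n)$ and $O(1+\ell\log\log n/\log n)$, respectively.

**Proof:** (a) For $\nu=1,\dots,n$, form a digraph $H_\nu$ on the clusters without surplus. It has an arc from $u$ to $v$ if $G$ has at least $\nu$ such arcs, and the weight of this arc is the sum of their $\nu$ largest gains. Every cycle of $H_\nu$ is a deadlock cycle whose gain is at least its weight. For an optimal deadlock cycle, equality holds for some $\nu$. Apply Theorem 2 to every $H_\nu$ that has a cycle, and keep the best result.

(b) Let $H$ be the line digraph of $G^+$. Its nodes are the arcs of $G^+$, and it has an arc of weight $w(e)$ from $e$ to $e'$ whenever the head of $e$ is the tail of $e'$. Cycles of $H$ correspond to closed trails of $G^+$ with the same length and weight. Apply Theorem 2 and Lemma 1.

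For polynomial time, take $q=\Theta(\log n/\log\log n)$. □

## 6 Hardness on a Line

We now show that the power of the logarithm in these ratios cannot be raised under SH, even for very simple data.

**Definition 4 (Line Instances).** Fix $p\in\{1,2\}$. In a *line instance*, the objects have integer coordinates of absolute value $O(n^2)$, with repetitions allowed, and the distance function is $|x-y|^p$. Every object is a pivot, and $c=5$. The representative of each cluster is both its mean and its unique median. The total surplus is one for PM and zero for DC. □

We use the following result of Fortune, Hopcroft and Wyllie [FHW80]. From a 3-CNF formula with $\mu$ clauses, one can build in polynomial time a digraph $J$ with distinct nodes $a,b,a',b'$. The formula is satisfiable if and only if $J$ has node-disjoint paths from $a$ to $b$ and from $a'$ to $b'$. The construction uses one switch of constant size per literal occurrence, and $J$ has $O(\mu)$ nodes and arcs.

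### 6.1 A Chain of Tests

For $t\ge2$, build a digraph $R$ from copies $J_1,\dots,J_t$ of $J$ and new nodes $h_1,\dots,h_t$, called *marks*. Add the arcs
$$b_i\to a_{i+1}\ (i<t),\qquad b_t\to a'_t,\qquad b'_i\to h_i\ (i\le t),\qquad h_i\to a'_{i-1}\ (i>1),\qquad h_1\to a_1 .$$

**Lemma 3.** If the formula is satisfiable, some cycle of $R$ contains $a_1$ and all $t$ marks. Otherwise every path starting at $a_1$, and every cycle, contains at most one mark.

**Proof:** In the satisfiable case, traverse $J_1,\dots,J_t$ along the paths from $a_i$ to $b_i$. Then return through $J_t,h_t,\dots,J_1,h_1$ along the disjoint paths from $a'_i$ to $b'_i$.

Suppose that the formula is unsatisfiable. Let $V_i$ consist of the nodes of $J_i,\dots,J_t$ and the marks $h_i,\dots,h_t$. We claim that a path that starts at $a_i$ and stays in $V_i$ contains at most one mark.

Let $h_j$ be its first mark. If $j=i$, the path ends there, because the only successor of $h_i$ is either outside $V_i$ or the starting node. If $j>i$, the path has already crossed $J_{j-1}$ from $a_{j-1}$ to $b_{j-1}$. After $h_j$ it can only enter $J_{j-1}$ at $a'_{j-1}$. It cannot leave this copy through $b_{j-1}$, which is used. Nor can it reach $b'_{j-1}$, since that would give two disjoint paths in $J$. This proves the claim, and the case $i=1$ covers paths from $a_1$.

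Finally, let $h_i$ be the mark of smallest index on a cycle. If $i=1$, the cycle uses the arc $h_1\to a_1$. If $i>1$, it leaves $V_i$ from $h_i$, and the only arc entering $V_i$ has head $a_i$. In both cases, the nodes of the cycle in $V_i$ form a path from $a_i$ to $h_i$. This path contains all marks of the cycle, and the claim applies. □

### 6.2 Placing the Chain on a Line

**Lemma 4.** Fix $p\in\{1,2\}$, and fix either PM or DC. From a formula with $\mu$ clauses and an integer $t\ge2$, one can build a line instance and a number $W>0$ in time polynomial in $t\mu$. The instance has $t\le k\le n\le 5k+1=O(t\mu)$. Its optimum is at least $tW/2$ if the formula is satisfiable, and at most $13W$ otherwise.

**Proof:** *The graph.* Replace each node $v$ of $R$, of out-degree $d$, by a path $v^0\to v^1\to\dots\to v^d$. Arcs entering $v$ now enter $v^0$, and the $j$-th arc leaving $v$ now leaves $v^j$. For $d\ge1$, call $v^0\to v^1$ the *gate* of $v$. Then subdivide every arc once. The resulting digraph $R'$ has $N=O(t\mu)$ nodes and out-degree at most two. Call the midpoints of the gates of the $t$ marks *far*.

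A trail that enters the path replacing $v$ can continue only through the gate of $v$, and it can use that gate only once. Hence the gates entered by a trail from $a_1^0$ trace a path of $R$ from $a_1$. Likewise, the gates on a cycle of $R'$ trace a cycle of $R$. Conversely, every cycle of $R$ lifts to a cycle of $R'$.

*The objects.* Number the nodes of $R'$ by $1,\dots,N$, and put $M=6N^2$. Define
$$r_v=\begin{cases}3v&\text{if } v \text{ is not a subdivision node},\\ 3v+1&\text{if } v\text{ is a subdivision node that is not far},\\ M+3v+1&\text{if } v\text{ is far}.\end{cases}$$

Create a cluster for each node $u$. For each arc $u\to v$, give this cluster one object at $r_v$ and one at the mirror point $2r_u-r_v$. Fill it up to five objects with objects at $r_u$; at least one of these is needed. For each distinct mirror point, create a *sink* cluster of five objects at that point. For PM only, give the cluster of $u=a_1^0$ a sixth object at $r_u$. Then $N\le k\le3N$, and the size bounds follow.

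The cluster of $u$ is symmetric about $r_u$ and has an object at $r_u$. So $r_u$ is its mean and its unique median. On each arc $u\to v$, one of $r_u,r_v$ is $0$ modulo 3 and the other is $1$. Every mirror point is therefore $2$ modulo 3, and all representatives are distinct.

Every object sits exactly at some representative. It follows that $G$ is $R'$ together with one arc from $u$ into a sink for each arc $u\to v$ of $R'$. Both arcs have gain $|r_u-r_v|^p$. No arc leaves a sink, and there are no parallel arcs. For PM, the schedules are exactly the trails of $G$ from $a_1^0$. For DC, the deadlock cycles are exactly the cycles of $R'$, each with $\nu=1$.

*The gains.* Put $W=M^p$. An arc of $R'$ incident with a far node has length between $M-3N\ge M/2$ and $M+3N\le2M$. Its gain thus lies between $W/4$ and $4W$. All other arcs of $R'$ together have gain at most $2N(3N)^p\le W$. An arc into a sink has gain at most $4W$.

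If the formula is satisfiable, Lemma 3 gives a cycle through $a_1^0$ and all far nodes. Its gain is at least $2t\cdot W/4$. Otherwise, a solution visits at most one far node, which has just two incident arcs in $R'$. It also uses at most one arc into a sink. Its gain is then at most $8W+4W+W=13W$. □

**Theorem 3.** Fix $p\in\{1,2\}$ and $0<\varepsilon<1$. The following hold for both PM and DC on line instances, and they remain true with $k$ in place of $n$.

(a) Unless P = NP, no polynomial-time algorithm has ratio $O(n^{1-\varepsilon})$.

(b) Under SH, no polynomial-time algorithm has ratio $O(n/\log^{1+\varepsilon}n)$.

(c) Under SH, for fixed $\alpha,\beta>0$ with $\alpha+\beta<1$, no algorithm running in time $2^{O(n^\beta)}$ has ratio $O(n^\alpha)$.

**Proof:** By Lemma 4, an algorithm whose ratio is below $t/26$ decides satisfiability: the formula is satisfiable exactly when the returned gain exceeds $13W$. In each case we choose $t$ so that the ratio is $o(t)$ as $\mu\to\infty$.

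(a) Take $t=\mu^{\lceil2/\varepsilon\rceil}$. The instance has polynomial size, and $n^{1-\varepsilon}=O(t^{1-\varepsilon}\mu)=O(t/\mu)$.

(b) Choose a rational $\gamma$ with $1/(1+\varepsilon)<\gamma<1$, and take $t=2^{\lceil\mu^\gamma\rceil}$. Since $n\ge t$,
$$n/\log^{1+\varepsilon}n=O\big(t\,\mu^{1-\gamma(1+\varepsilon)}\big)=o(t).$$
The total time is $2^{O(\mu^\gamma)}$, contradicting SH.

(c) Since $\alpha+\beta<1$, there is a rational $\tau$ with $\alpha/(1-\alpha)<\tau<(1-\beta)/\beta$. Take $t=\lceil\mu^\tau\rceil$, so that $n=O(\mu^{1+\tau})$. The ratio is $o(t)$ because $\alpha(1+\tau)<\tau$. The running time contradicts SH because $\beta(1+\tau)<1$.

The statements for $k$ follow from $k=\Theta(n)$. □

## 7 Discussion: Scope of the Bounds

1. **Simultaneous moves.** If only the final clustering must be valid, the best set of moves is given by a minimum-cost flow, as in constrained $k$-means [BBD00]. A circulation likewise gives the heaviest collection of arc-disjoint cycles of pivots. The hardness of PM comes from requiring validity after each move, and that of DC comes from asking for a single cycle. Our results concern the gain of one phase with frozen representatives, not the dispersion of an optimal clustering.

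2. **Dense movement graphs.** As a function of $n$, the ratio for PM is optimal under SH up to a factor $\log^\varepsilon n$, for every $\varepsilon>0$. As a function of $k$, the same is true for DC, and for PM when $m=O(k)$ or $\ell=O(k)$. For unrestricted PM, Theorem 1 with $q=O(\varepsilon^{-1}\log k)$ gives ratio $1+\varepsilon k$ in polynomial time for each fixed $\varepsilon>0$. We have not determined the best dependence on $k$ in that case.

3. **Lower-order factors.** Theorem 3 does not exclude improvements by powers of $\log\log n$. In particular, it may be possible to remove the factor $\log\log N$ from Theorem 2.

## 8 Conclusions

Pivot movement was known to admit no constant-factor approximation unless P = NP. We have shown that it has a polynomial-time $O(n/\log n)$-approximation, and that under SH the exponent of the logarithm is best possible, even on a line. For fixed $0<\alpha<1$, ratio $n^\alpha$ is attainable in time $2^{O(n^{1-\alpha})}\,\mathrm{poly}$, and under SH the exponent $1-\alpha$ is also best possible. For the best single deadlock cycle, an algorithm for weighted directed cycles reaches the corresponding polynomial-time threshold in $k$, up to a factor $\log\log k$.
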